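\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\hdim}{hdim}
\DeclareMathOperator{\rank}{rank}

\title{\textbf{Solution-Set Topology of Absolute Value Equations:
Homotopy Dimension and Betti Numbers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
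\noindent
Connectedness of the solution set of the absolute value equation (AVE)
\(Ax+|x|=b\) in \(\R^n\) was recently characterized by Sengar, Kumar, and
Deepmala through a graph on the orthants. This paper asks how many holes the
solution set can have, and of which dimensions. For \(n\geq2\), the set is
shown to be homotopy equivalent to a complex of dimension at most
\(\lfloor n/2\rfloor-1\), unless \(n\) is odd and the set is homeomorphic to a
sphere of dimension \((n-1)/2\). For every fixed \(k\geq1\), the largest
possible \(k\)th Betti number is proved to be
\((1+o(1))\binom nk2^{n-4k}\) as \(n\to\infty\). The upper bounds require
neither nondegeneracy nor boundedness, and they remain sharp among matrices
whose solution sets are all bounded. For large \(n\), the largest sum of the
Betti numbers is shown to lie between \(2.1^n\) and \((1+\sqrt2)^n\). The
results are finally extended to linear complementarity problems and to
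generalized absolute value equations \(Ax+B|x|=b\), for which the answers
depend on the rank of \([A\ B]\).
\end{abstract}

\section{Introduction}\label{sec:intro}

Let \(A\in\R^{n\times n}\) and \(b\in\R^n\). An absolute value equation (AVE)
is a system
\begin{equation}\label{eq:ave}
Ax+|x|=b,
\end{equation}
with \(|x|\) taken entrywise. Its solution set is denoted by \(\Sigma_A(b)\).
Such systems are equivalent to linear complementarity problems
\cite{MM,CPS}, and their theory is surveyed in \cite{Survey}.

Hlad\'ik \cite{Hladik} examined when \(\Sigma_A(b)\) is finite, bounded,
convex, or connected. The set meets each closed orthant in a convex
polyhedron. It therefore has at most \(2^n\) components, and the equations
\(|x_i|=1\) attain this number. Connectedness of the solution sets of
complementarity problems was studied by Jones and Gowda \cite{JG}. Recently,
Sengar, Kumar, and Deepmala \cite[Corollary~6.1]{SKD} proved that a nonempty
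\(\Sigma_A(b)\) is connected exactly when its \emph{reduced orthant graph} is
connected. The vertices of this graph are the orthants that contain a
solution, and two adjacent orthants are joined when they share a solution.

This graph suggests a further question. Some of its cycles can be contracted
within the solution set, while others may surround holes. \emph{How many holes
can the solution set of an AVE in \(n\) unknowns have, and of which
dimensions?} The dimension of the set gives little guidance, since the
solutions of \(x+|x|=0\) fill an orthant. Moreover, the closely related equation
\(|x_1|+\cdots+|x_n|=1\) defines a sphere of dimension \(n-1\).

The question does not appear to have been considered for AVEs or
complementarity problems. Homology was used by Naiman and Stone \cite{NS}, but
to characterize solvability for all right-hand sides. General estimates for
real algebraic sets \cite{Milnor} give only an exponential bound for the sum of
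the Betti numbers. The closest earlier results concern two special families.
First, a flag complex with nonzero reduced homology in degree \(k\) has at
least \(2k+2\) vertices; see Meshulam \cite{Meshulam} and Kahle
\cite[Lemma~5.3]{Kahle}. Second, reflecting a simple polytope in its facets
produces a real moment-angle manifold \cite{DJ,BBC,GL}. The homology of these
manifolds is well understood, and it is governed by the graded Betti numbers of
simplicial polytopes, for which sharp bounds were found by Migliore and Nagel
\cite{MN}. A general AVE solution set has no reflection symmetry, need not be a
manifold, and may have highly degenerate pieces of different dimensions.

Write \(\beta_k\) for the \(k\)th Betti number over an arbitrary fixed field.
The following results are obtained.

\begin{enumerate}
\item For \(n\geq2\), either \(\Sigma_A(b)\) has the homotopy type of a complex
of dimension at most \(\lfloor n/2\rfloor-1\), or \(n=2k+1\) and
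\(\Sigma_A(b)\) is homeomorphic to the sphere \(S^k\). Both alternatives are
sharp. The homotopy dimension is also bounded by the largest rank of an
off-diagonal block of \(A\).

\item For fixed \(k\geq1\) and \(n\to\infty\),
\[
\max_{A,b}\beta_k\bigl(\Sigma_A(b)\bigr)
=\binom nk2^{n-4k}\Bigl(1+O\Bigl(\frac1{\log n}\Bigr)\Bigr).
\]
Thus the known manifolds obtained from neighborly polytopes are asymptotically
extremal among all AVE solution sets.

\item For all sufficiently large \(n\), the largest sum of the Betti numbers
lies between \(2.1^n\) and \((1+\sqrt2)^n\). The number of holes can therefore
be exponentially larger than the number of orthants.

\item For \(Ax+B|x|=b\) with \(\rank[A\ B]\geq n-r\), the sharp asymptotic
value becomes \(\binom nk2^{n-4k+\min\{r,2k\}}\). The dichotomy in the first
item holds with \(2n-\rank[A\ B]\) in place of \(n\). For linear
complementarity problems, the dichotomy and the asymptotic formula hold
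unchanged.
\end{enumerate}

Section~\ref{sec:prelim} collects the required tools. In
Section~\ref{sec:cube}, the reduced orthant graph is completed to a cubical
complex. The homotopy dimension is treated in Section~\ref{sec:hdim}. Upper
bounds for the Betti numbers are proved in Section~\ref{sec:upper}, and their
sharpness is examined in Section~\ref{sec:lower}. The extensions appear in
Section~\ref{sec:gave}, followed by concluding remarks in
Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

We write \([n]=\{1,\ldots,n\}\) and identify the signs \(+,-\) with \(1,-1\).
The submatrix of \(A\) with rows \(I\) and columns \(J\) is \(A_{I,J}\), and
\(I^c=[n]\setminus I\). A \emph{polyhedral set} is a finite union of closed
convex polyhedra. Constants in \(O\)-terms depend only on \(k\).

\begin{definition}
The \emph{homotopy dimension} \(\hdim Y\) of a polyhedral set \(Y\) is the
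least dimension of a finite CW complex homotopy equivalent to \(Y\), with
\(\hdim\varnothing=-1\).
\end{definition}

Homology with any coefficients vanishes in degrees above \(\hdim Y\). Finitely
many polyhedral sets can be triangulated simultaneously, so the nerve theorem
applies in the following form.

\begin{lemma}[{\cite[Theorem~10.6]{Bjorner}}]\label{lem:nerve}
Suppose that \(Y\) is the union of finitely many polyhedral sets, all of whose
nonempty intersections are contractible. Then \(Y\) is homotopy equivalent to
the nerve of this cover.
\end{lemma}

The next two lemmas are standard consequences of the Mayer--Vietoris sequence,
the double mapping cylinder, and the exact sequence of a pair; see
\cite{Hatcher}.

\begin{lemma}\label{lem:glue}
Let \(Y_1,Y_2\) be polyhedral sets, \(Y=Y_1\cup Y_2\), and
\(Y_0=Y_1\cap Y_2\). Then
\begin{align*}
\beta_k(Y)&\leq\beta_k(Y_1)+\beta_k(Y_2)+\beta_{k-1}(Y_0),\\
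\hdim Y&\leq\max\{\hdim Y_1,\ \hdim Y_2,\ \hdim Y_0+1\}.
\end{align*}
The last entry of the maximum may be omitted if \(Y_0\) is empty or
contractible.
\end{lemma}

\begin{lemma}[Morse inequalities]\label{lem:morse}
Let a finite-dimensional chain complex \(\mathcal C\) be filtered by
subcomplexes, and let \(c_j\) be the sum of the \(j\)th Betti numbers of the
successive quotients. Then
\(c_k-c_{k-1}-c_{k+1}\leq\beta_k(\mathcal C)\leq c_k\).
\end{lemma}

The polars of cyclic polytopes provide the following examples.

\begin{lemma}[{\cite[Chapter~8]{Ziegler}}]\label{lem:cyclic}
For \(k\geq1\) and \(m\geq2k+1\), there is a simple \(2k\)-dimensional polytope
with \(m\) facets and the following property. For every linear function with
distinct values at the vertices, the number \(h_j\) of vertices with exactly
\(j\) descending edges satisfies
\[
h_j=h_{2k-j}=\binom{m-2k-1+j}{j},\qquad 0\leq j\leq k.
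\]
\end{lemma}

\begin{lemma}[{\cite[Proposition~5.1]{Hladik}}]\label{lem:bounded}
All the sets \(\Sigma_A(b)\), \(b\in\R^n\), are bounded exactly when
\(\Sigma_A(0)=\{0\}\).
\end{lemma}

\section{A correspondence between the solution set and a cubical complex}
\label{sec:cube}

It is convenient to regard \(|x|\) as a separate unknown. Let \(L\) be a
nonempty affine subspace of \(\R^n\times\R^n\), let \(d=\dim L\), and put
\[
\Sigma_L=\{(x,y)\in L:y=|x|\},\qquad \Sigma_\varnothing=\varnothing.
\]
Equation \eqref{eq:ave} corresponds to \(L=\{(x,y):y=b-Ax\}\). In this case
\(d=n\), and projection onto \(x\) is a homeomorphism from \(\Sigma_L\) to
\(\Sigma_A(b)\). Arbitrary \(L\) will be needed for the inductions and for
Section~\ref{sec:gave}.

A \emph{label} is a pair \(\lambda=(i,\sigma)\in[n]\times\{+,-\}\). To each
label we attach the affine function
\(u_\lambda=u_i^\sigma=y_i-\sigma x_i\) on \(L\). Then
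\[
\Sigma_L=\{p\in P:u_i^+(p)\,u_i^-(p)=0\text{ for all }i\},
\qquad
P=\{p\in L:u_\lambda(p)\geq0\text{ for all }\lambda\}.
\]
The values \(u_\lambda(p)\) determine \(p\). Hence the linear parts of the
\(u_\lambda\) span a space of dimension \(d\), and every nonempty face of \(P\)
has a vertex.

Each \(\tau\in\{+,-,0\}^n\) is called a \emph{cell} and represents the face
\[
C_\tau=\{c\in[-1,1]^n:c_i=\tau_i\text{ whenever }\tau_i\neq0\}.
\]
Its dimension is the number of zeros of \(\tau\), so the cells of dimension
zero are the sign vectors \(s\in\{+,-\}^n\). Define
\[
E(\tau)=\{(i,\sigma):\tau_i\in\{\sigma,0\}\},\quad
Z_\tau=\{p\in L:u_\lambda(p)=0\text{ for }\lambda\in E(\tau)\},\quad
P_\tau=P\cap Z_\tau .
\]
The set \(P_s\) consists of the solutions in the orthant of \(s\), and
\(P_\tau\) is the intersection of the \(P_s\) over the vertices \(s\) of
\(C_\tau\).

\begin{definition}
The \emph{orthant complex} \(K\) is the subcomplex of \([-1,1]^n\) formed by
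the cells \(\tau\) with \(P_\tau\neq\varnothing\).
\end{definition}

For an AVE, the vertices and edges of \(K\) form the reduced orthant graph of
\cite{SKD}. The connectedness criterion given there is the degree-zero part of
the next statement.

\begin{proposition}\label{prop:cube}
The set \(\Sigma_L\) is homotopy equivalent to \(K\). For all sufficiently
large \(\theta\), so is the compact set
\(\Sigma_L^\theta=\{(x,y)\in\Sigma_L:\sum_iy_i\leq\theta\}\).
\end{proposition}

\begin{proof}
Cover \(\Sigma_L\) by the sets \(P_s\), and cover \(K\) by the sets
\(K\cap O_s\), where \(O_s\) is the closed orthant containing \(s\). Take a
nonempty family \(\mathcal S\) of sign vectors, and let \(C_\tau\) be the
smallest face containing it. Then \(\bigcap_{s\in\mathcal S}P_s=P_\tau\) is
convex, and it is nonempty exactly when \(\tau\in K\).

A face \(C_\rho\) meets \(\bigcap_{s\in\mathcal S}O_s\) exactly when
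\(C_\tau\subseteq C_\rho\). In that case the intersection is convex and
contains the center of \(C_\tau\). Thus
\(K\cap\bigcap_{s\in\mathcal S}O_s\) is star-shaped if \(\tau\in K\), and empty
otherwise. The two covers have the same nerve, and Lemma~\ref{lem:nerve}
applies. Truncating the \(P_s\) at a large \(\theta\) does not change the
nerve.
\end{proof}

Suppose that a set \(\mathcal N\) of cells is the difference of two nested
subcomplexes of the cube. Its \emph{chain complex} is the relative cellular
chain complex, in which boundary terms outside \(\mathcal N\) are deleted. Its
Betti numbers are denoted by \(\beta_k(\mathcal N)\).

\begin{lemma}\label{lem:product}
Let \(\mathcal N=\Omega_1\times\cdots\times\Omega_n\), where each \(\Omega_i\)
is a nonempty subset of \(\{+,-,0\}\). If some \(\Omega_i\) equals \(\{+,0\}\)
or \(\{-,0\}\), then \(\mathcal N\) has no homology. Otherwise its homology is
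concentrated in degree \(\#\{i:\Omega_i=\{0\}\}\) and has dimension \(2^a\),
where \(a=\#\{i:\Omega_i=\{+,-\}\}\).
\end{lemma}

\begin{proof}
The chain complex is the tensor product of those of the \(\Omega_i\). The
factors \(\{+\}\), \(\{-\}\), and \(\{+,-,0\}\) have one class in degree zero,
the factor \(\{+,-\}\) has two, and \(\{0\}\) has one class in degree one. The
remaining factors have no homology. The K\"unneth formula gives the result.
\end{proof}

\section{Homotopy dimension of the solution set}\label{sec:hdim}

Call \(I\subseteq[n]\) \emph{independent on \(L\)} if the \(2|I|\) affine
functions \(u_i^+,u_i^-\), \(i\in I\), are linearly independent on \(L\). Let
\(\nu(L)\) be the largest size of such a set. The affine functions on \(L\)
form a space of dimension \(d+1\), so
\begin{equation}\label{eq:nu}
2\nu(L)\leq d+1.
\end{equation}
For a chosen index \(i\), put \(L^\pm=\{p\in L:u_i^\pm(p)=0\}\) and
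\(L^0=L^+\cap L^-\). Then
\begin{equation}\label{eq:split}
\Sigma_L=\Sigma_{L^+}\cup\Sigma_{L^-},\qquad
\Sigma_{L^+}\cap\Sigma_{L^-}=\Sigma_{L^0}.
\end{equation}

\begin{lemma}\label{lem:nu}
If \(\nu(L)=0\), then \(\Sigma_L\) is convex. If \(\nu(L)\geq1\), then
\(\hdim\Sigma_L\leq\nu(L)-1\).
\end{lemma}

\begin{proof}
If \(\nu(L)=0\), then for each \(i\) one of \(u_i^+,u_i^-\) is a multiple of
the other. The equation \(u_i^+u_i^-=0\) then defines an affine subspace,
possibly empty, and \(\Sigma_L\) is convex. This covers the case \(d=0\).

We proceed by induction on \(d\). Let \(\nu=\nu(L)\geq1\), and choose \(i\)
such that \(\{i\}\) is independent. Each of \(L^+,L^-\) is empty or has
dimension \(d-1\). Restriction to a subspace cannot increase \(\nu\), so
\(\hdim\Sigma_{L^\pm}\leq\nu-1\). If \(\Sigma_{L^0}\) is empty or convex, the
claim follows from \eqref{eq:split} and Lemma~\ref{lem:glue}.

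Otherwise \(\nu(L^0)\geq1\). Let \(I\) be independent on \(L^0\). Then
\(i\notin I\), and \(I\cup\{i\}\) is independent on \(L\). Indeed, restricting a
linear relation to \(L^0\) shows that the coefficients belonging to \(I\)
vanish, and the two remaining coefficients vanish by the choice of \(i\).
Hence \(\hdim\Sigma_{L^0}+1\leq\nu(L^0)\leq\nu-1\), and
Lemma~\ref{lem:glue} completes the induction.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let \(d\geq2\). Exactly one of the following statements holds:
\begin{enumerate}
\item \(\hdim\Sigma_L\leq\lfloor d/2\rfloor-1\);
\item \(d=2k+1\), and \(\Sigma_L\) is homeomorphic to \(S^k\).
\end{enumerate}
In particular, this applies with \(d=n\) to \(\Sigma_A(b)\) for every
\(n\geq2\), every \(A\), and every \(b\).
\end{theorem}

\begin{proof}
The statements exclude each other because \(\beta_k(S^k)\neq0\). If
\(\nu(L)\leq\lfloor d/2\rfloor\), the first one follows from
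Lemma~\ref{lem:nu}. By \eqref{eq:nu}, the only other possibility is
\(d=2k+1\) and \(\nu(L)=k+1\), where \(k\geq1\).

Let \(I\) be independent with \(|I|=k+1\). The functions \(u_i^\sigma\),
\(i\in I\), form a basis of the affine functions on \(L\). They therefore
determine the points of \(L\), and \(1=\sum_{i\in I,\sigma}a_i^\sigma
u_i^\sigma\) for suitable coefficients. On \(\Sigma_L\) we have
\(u_i^\sigma=|x_i|-\sigma x_i\). Thus a point of \(\Sigma_L\) is determined by
\(x_I\), and
\[
\sum_{i\in I,\,\sigma}a_i^\sigma\bigl(|x_i|-\sigma x_i\bigr)=1.
\]
The left-hand side is positively homogeneous in \(x_I\). Consequently,
\(\pi(x,y)=x_I/\|x_I\|_1\) is a continuous injection of \(\Sigma_L\) into the
unit sphere \(S\) of the \(1\)-norm in \(\R^{k+1}\).

Take \(\theta\) as in Proposition~\ref{prop:cube}. The map \(\pi\) is
projective on each \(P_s\), so \(Y=\pi(\Sigma_L^\theta)\) is a finite union of
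polytopes homeomorphic to \(\Sigma_L^\theta\). If \(Y=S\), then injectivity
gives \(\Sigma_L=\Sigma_L^\theta\), and the second statement holds.

If \(Y\neq S\), triangulate \(S\) so that \(Y\) is a proper subcomplex. As long
as this subcomplex contains a \(k\)-simplex, it contains one that shares a
\((k-1)\)-face with an omitted \(k\)-simplex. This face is free, and the pair
can be collapsed. Repeating the operation removes all \(k\)-simplices. Hence
\(\hdim\Sigma_L=\hdim Y\leq k-1\).
\end{proof}

Lemma~\ref{lem:nu} also gives a matrix condition that applies to all
right-hand sides at once.

\begin{corollary}\label{cor:rank}
For every \(b\in\R^n\),
\[
\hdim\Sigma_A(b)\leq\max_{I\subseteq[n]}\rank A_{I,I^c}.
\]
In particular, the homotopy dimension is at most \(r\) if \(A\) is the sum of a
diagonal matrix and a matrix of rank \(r\).
\end{corollary}

\begin{proof}
The functions \(u_i^\pm\), \(i\in I\), have the same span as the functions
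\(x_i\) and \(b_i-A_{i,I^c}x_{I^c}\), \(i\in I\). If \(I\) is independent, then
\([A_{I,I^c}\ \ b_I]\) has rank \(|I|\). Thus
\(|I|-1\leq\rank A_{I,I^c}\), and Lemma~\ref{lem:nu} applies.
\end{proof}

\begin{example}\label{ex:sphere}
Consider the AVE in the \(2k+1\) unknowns
\(\xi_0,\ldots,\xi_k,\eta_1,\ldots,\eta_k\) given by
\[
|\xi_0|+\sum_{j=1}^k\eta_j=1,\qquad
|\xi_j|-\eta_j=0,\qquad
|\eta_j|-\eta_j=0\qquad(1\leq j\leq k).
\]
Its solution set is homeomorphic to \(\{\xi:\|\xi\|_1=1\}\cong S^k\), and its
matrix has rank \(k\). The homogeneous equation has only the zero solution, so
every solution set of this matrix is bounded by Lemma~\ref{lem:bounded}.
Appending equations \(|\zeta|=0\) in new unknowns produces \(S^k\) for every
\(n\geq2k+1\). Hence Corollary~\ref{cor:rank} and both alternatives of
Theorem~\ref{thm:dichotomy} are sharp.
\end{example}

\begin{remark}
For \(n=3\), all components of \(\Sigma_A(b)\) are contractible unless the
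whole set is a single closed curve. For \(n\leq5\), every component has a free
fundamental group. This fails for \(n=6\), where the product of two copies of
Example~\ref{ex:sphere} with \(k=1\) is a torus.
\end{remark}

\begin{remark}
A flag complex with \(N\) vertices is the subset of a simplex defined by
\(t_at_b=0\) for all nonedges \(ab\), where the \(t_a\) are barycentric
coordinates. It has the form \(\Sigma_L\) with \(d=N-1\): use the pairs
\((u_i^+,u_i^-)=(t_a,t_b)\) for nonedges and \((t_a,0)\) for vertices. Thus
Theorem~\ref{thm:dichotomy} extends the vertex bound of \cite{Meshulam,Kahle}
from simplices to arbitrary polyhedra.
\end{remark}

\section{Upper bounds for the Betti numbers}\label{sec:upper}

We begin with an estimate that is valid in all degrees.

\begin{proposition}\label{prop:pell}
For \(0\leq2k\leq d\), one has
\(\beta_k(\Sigma_L)\leq\binom{d-k}{k}2^{d-2k}\). Moreover,
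\(\sum_k\beta_k(\Sigma_L)\leq(1+\sqrt2)^d\).
\end{proposition}

\begin{proof}
Let \(\phi(d,k)\) denote the stated bound, with \(\phi(d,k)=0\) unless
\(0\leq2k\leq d\). Pascal's identity gives
\(\phi(d,k)=2\phi(d-1,k)+\phi(d-2,k-1)\) for \(d\geq1\). We prove
\(\beta_k(\Sigma_L)\leq\phi(d,k)\) for all \(k\) by induction on \(d\).

The claim is clear if \(d=0\) or \(\Sigma_L=P\). Otherwise there is an index
\(i\) for which neither \(u_i^+\) nor \(u_i^-\) vanishes identically. Each of
\(L^\pm\) is then empty or has dimension \(d-1\). If \(L^+=L^-\), then
\(\Sigma_L=\Sigma_{L^+}\). If not, \(L^0\) is empty or has dimension \(d-2\),
and Lemma~\ref{lem:glue} applies to \eqref{eq:split}. In both cases the claim
follows from the recurrence.

The sums \(p_d=\sum_k\phi(d,k)\) satisfy \(p_0=1\), \(p_1=2\), and
\(p_d=2p_{d-1}+p_{d-2}\). Hence \(p_d\leq(1+\sqrt2)^d\).
\end{proof}

For \(d=n\) and fixed \(k\), this bound is asymptotic to \(\binom nk2^{n-2k}\).
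The main result of this section improves it by the factor \(4^k\).

\begin{theorem}\label{thm:upper}
Fix \(k\geq1\). As \(n\to\infty\), uniformly over all affine subspaces
\(L\subseteq\R^n\times\R^n\),
\[
\beta_k(\Sigma_L)\leq\binom nk2^{\min\{d-4k,\;n-2k\}}
+O\Bigl(\frac{n^k2^n}{\log n}\Bigr).
\]
\end{theorem}

The proof distributes the homology among the vertices of \(P\) and estimates
three kinds of vertices separately. Fix \(f=\sum_\lambda a_\lambda u_\lambda\)
with generic positive coefficients. It has the following properties.
\begin{enumerate}
\item[(F1)] The sublevel sets of \(f\) on
\(\{p\in L:u_\lambda(p)\geq-1\text{ for all }\lambda\}\) are compact.
\item[(F2)] The values of \(f\) at the vertices of \(P\) are distinct.
\item[(F3)] The linear part of \(f\) is not a combination of the linear parts
of fewer than \(d\) of the \(u_\lambda\).
\end{enumerate}
For \(\tau\in K\), the function \(f\) has a unique minimizer \(v(\tau)\) on the
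face \(P_\tau\), and this point is a vertex of \(P\). For each vertex \(v\) of
\(P\) that lies in \(\Sigma_L\), put
\[
\mathcal M_v=\{\tau\in K:v(\tau)=v\}.
\]
Below, \(v\) always denotes such a vertex. If \(C_\rho\subseteq C_\tau\), then
\(P_\tau\subseteq P_\rho\), and so \(f(v(\rho))\leq f(v(\tau))\). Adding the
sets \(\mathcal M_v\) in increasing order of \(f(v)\) therefore filters \(K\)
by subcomplexes. Proposition~\ref{prop:cube} and Lemma~\ref{lem:morse} give
\begin{equation}\label{eq:localsum}
\beta_k(\Sigma_L)\leq\sum_v\beta_k(\mathcal M_v).
\end{equation}

Let \(t(v)\) be the number of indices with \(x_i=0\) at \(v\). The first lemma
shows that vertices with many zero coordinates contribute little.

\begin{lemma}\label{lem:degenerate}
For every \(v\), one has \(\beta_k(\mathcal M_v)\leq3^{t(v)}\). Moreover, for
every integer \(T\geq k\),
\[
\sum_{v:\,t(v)>T}\beta_k(\mathcal M_v)\leq\frac{2k}{T-k+1}\binom nk2^{n-k}.
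\]
\end{lemma}

\begin{proof}
Put \(t=t(v)\). The cells \(\tau\) with \(v\in P_\tau\) are the \(3^t\) faces
of a \(t\)-dimensional cube \(C\). Those not in \(\mathcal M_v\) form a
subcomplex \(C'\), and \(\beta_k(\mathcal M_v)=\dim H_k(C,C')\). This proves the
first assertion.

Now let \(t>T\). Choose a set \(\mathcal T\) of \(k\)-faces of \(C\) whose
boundaries form a basis of the space of \((k-1)\)-dimensional boundaries. Then
\(|\mathcal T|\leq\binom t{k-1}2^{t-k+1}\). Every \(k\)-cycle of \(C\) is a
boundary, so \(\mathcal T\) spans the \(k\)-chains of \(C\) modulo boundaries.
The space of \(k\)-chains modulo boundaries and chains in \(C'\) is therefore
spanned by \(\mathcal T\cap\mathcal M_v\). This space contains \(H_k(C,C')\),
and hence \(\beta_k(\mathcal M_v)\leq|\mathcal T\cap\mathcal M_v|\).

The same inequality holds for each image of \(\mathcal T\) under a symmetry of
\(C\). These symmetries act transitively on the \(\binom tk2^{t-k}\) faces of
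dimension \(k\). If \(e_v\) is the number of \(k\)-cells in \(\mathcal M_v\),
averaging gives
\[
\beta_k(\mathcal M_v)\leq
\frac{\binom t{k-1}2^{t-k+1}}{\binom tk2^{t-k}}\,e_v
=\frac{2k}{t-k+1}\,e_v .
\]
Since the sets \(\mathcal M_v\) are disjoint,
\(\sum_ve_v\leq\binom nk2^{n-k}\).
\end{proof}

\begin{definition}
The vertex \(v\) is \emph{thin} if \(v\in P_s\) for some sign vector \(s\) with
\(\dim Z_s<2k\). Otherwise it is \emph{thick}.
\end{definition}

Thin vertices are counted by adapting Seidel's proof \cite{Seidel} of the
asymptotic upper bound theorem for polytopes.

\begin{lemma}\label{lem:thin}
There are at most \(2\sum_{j<k}\binom nj2^{n-j}\) thin vertices.
\end{lemma}

\begin{proof}
Let \(v\in P_s\) and \(\dim Z_s<2k\). The point \(v\) is a vertex of
\(P_s=\{p\in Z_s:u_i^{-s_i}(p)\geq0\text{ for all }i\}\). Hence there is a set
\(J\) of \(\dim Z_s\) indices such that the functions \(u_i^{-s_i}\),
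\(i\in J\), are affine coordinates on \(Z_s\) with origin \(v\). Write
\[
f=f(v)+\sum_{i\in J}\gamma_iu_i^{-s_i}\qquad\text{on }Z_s .
\]
Since \(|J|\leq2k-1\), either fewer than \(k\) coefficients are negative or
fewer than \(k\) are positive. Replace the corresponding entries of \(s\) by
zeros. The resulting cell \(\tau\) has dimension less than \(k\), and \(v\)
minimizes \(f\) on \(P_\tau\) in the first case and maximizes it in the second.
By (F2), each such cell accounts for at most two vertices.
\end{proof}

The leading term comes from the thick vertices. The proof uses the
lexicographic perturbation of linear programming \cite{Charnes} and a
coin-tossing argument of the kind that underlies Kraft's inequality.

\begin{lemma}\label{lem:thick}
The thick vertices satisfy
\[
\sum_{v\text{ \rm thick}}\beta_k(\mathcal M_v)
\leq\binom nk2^{\min\{d-4k,\;n-2k\}}.
\]
\end{lemma}

\begin{proof}
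\emph{Step 1: perturbation.} Order the labels as
\((1,+)<(1,-)<(2,+)<\cdots<(n,-)\). Give the \(j\)th label \(\lambda\) the
tolerance \(\eps_\lambda=\eps^{2n+1-j}\), so that earlier labels have much
smaller tolerances. Define
\[
X_\tau=\{p\in L:u_\lambda(p)\geq-\eps_\lambda\text{ for all }\lambda,\ \
u_\lambda(p)\leq\eps_\lambda\text{ for }\lambda\in E(\tau)\}.
\]
Fix \(\eps>0\) so small that the following statements hold.
\begin{enumerate}
\item[(a)] For every \(p\in L\), the functions \(u_\lambda\) with \(\lambda\)
in \(G(p)=\{\lambda:|u_\lambda(p)|=\eps_\lambda\}\) have linearly independent
linear parts.
\item[(b)] Suppose that \(u_\lambda\) is a linear combination of functions
\(u_\mu\) with \(\mu<\lambda\) and \(|u_\mu(p)|\leq\eps_\mu\). Then
\(|u_\lambda(p)|<\eps_\lambda\).
\item[(c)] The set \(X_\tau\) is nonempty exactly when \(\tau\in K\). If \(f\)
has a common minimizer on \(X_\tau\) and \(X_{\rho}\), then
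\(v(\tau)=v(\rho)\).
\end{enumerate}
To obtain (a), fix one nontrivial relation
\(\sum\gamma_\lambda u_\lambda=\gamma_0\) for each set of labels with dependent
linear parts. A violation of (a) would make \(\eps\) a root of one of the
finitely many nonzero polynomials \(\sum\pm\gamma_\lambda\eps_\lambda-\gamma_0\).
Similarly, (b) involves only finitely many fixed relations, and
\(\eps_\mu/\eps_\lambda\to0\) for \(\mu<\lambda\). The first part of (c) follows
from the Farkas lemma. For the second part, \(P_\tau\subseteq X_\tau\) and (F1)
imply that the minimizers on \(X_\tau\) converge to \(v(\tau)\) as
\(\eps\to0\).

\medskip
\emph{Step 2: critical points.} Let \(\tau\in K\), and let \(p\) minimize \(f\)
on \(X_\tau\). By linear programming duality, the linear part of \(f\) is a
combination of the linear parts of the active constraints. By (F3), at least
\(d\) multipliers are nonzero, whereas \(|G(p)|\leq d\) by (a). Thus
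\(|G(p)|=d\), and every label in \(G(p)\) gives an active constraint of
\(X_\tau\) with a nonzero multiplier. In particular, the minimizer is unique.
Denote it by \(p(\tau)\).

For each point \(p\) arising in this way, put
\(\mathcal N_p=\{\tau\in K:p(\tau)=p\}\). A cell \(\tau\) belongs to
\(\mathcal N_p\) if and only if
\begin{equation}\label{eq:fiber}
\{\lambda:u_\lambda(p)=\eps_\lambda\}\subseteq E(\tau)\subseteq
\{\lambda:u_\lambda(p)\leq\eps_\lambda\}.
\end{equation}
Necessity has just been shown. Conversely, \eqref{eq:fiber} gives
\(p\in X_\tau\), so \(\tau\in K\) by (c), and the same multipliers certify that
\(p\) is optimal on \(X_\tau\).

Call a sign \(\sigma\) \emph{admissible} for \(i\) if
\(|u_i^\sigma(p)|\leq\eps_{(i,\sigma)}\). Every index has an admissible sign.
Condition \eqref{eq:fiber} restricts each coordinate separately, so
\(\mathcal N_p=\Omega_1\times\cdots\times\Omega_n\). If only \(\sigma\) is
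admissible for \(i\), then \(\Omega_i=\{\sigma\}\). If both signs are
admissible, then \(\Omega_i\) is \(\{+,-,0\}\), \(\{\sigma,0\}\), or \(\{0\}\),
according as \(u_i^\sigma(p)=\eps_{(i,\sigma)}\) holds for neither sign, for
\(\sigma\) alone, or for both signs.

By Lemma~\ref{lem:product}, \(\beta_k(\mathcal N_p)\leq1\). Equality holds
exactly when no \(\Omega_i\) has the form \(\{\sigma,0\}\) and the set
\[
I(p)=\{i:u_i^\sigma(p)=\eps_{(i,\sigma)}\text{ for both signs }\sigma\}
\]
has \(k\) elements. We then call \(p\) \emph{critical}. For a critical point, a
cell with zero set \(I(p)\) belongs to \(\mathcal N_p\) exactly when all its
other entries are admissible.

By (c), each \(\mathcal M_v\) is a disjoint union of sets \(\mathcal N_p\). If
\(C_\rho\subseteq C_\tau\), then \(X_\tau\subseteq X_\rho\), so
\(f(p(\rho))\leq f(p(\tau))\), with equality only if \(p(\rho)=p(\tau)\).
Ordering the points by their values of \(f\) therefore filters the chain
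complex of \(\mathcal M_v\). By Lemma~\ref{lem:morse},
\(\beta_k(\mathcal M_v)\) is at most the number of critical points \(p\) with
\(\mathcal N_p\subseteq\mathcal M_v\).

\medskip
\emph{Step 3: a consequence of thickness.} Let \(p\) be critical, with
\(\mathcal N_p\subseteq\mathcal M_v\) and \(v\) thick. Put
\[
J=\{i:u_i^\sigma(p)=-\eps_{(i,\sigma)}\text{ for both signs }\sigma\}.
\]
We claim that \(|J|\geq k\). Since no \(\Omega_i\) equals \(\{\sigma,0\}\), the
indices having both labels in \(G(p)\) are those in \(I(p)\cup J\). Choose a
sign vector \(s\) with admissible entries such that \((i,s_i)\in G(p)\)
whenever the index \(i\) has a label in \(G(p)\). Then \(E(s)\) contains
\(d-k-|J|\) labels of \(G(p)\), and (a) gives \(\dim Z_s\leq k+|J|\). Replacing
the entries of \(s\) in \(I(p)\) by zeros gives a cell of \(\mathcal N_p\), so
\(v\in P_s\). Thickness gives \(\dim Z_s\geq2k\), which proves the claim.

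\medskip
\emph{Step 4: a random cell.} Fix \(I\subseteq[n]\) with \(|I|=k\). Construct a
random cell \(\tau\) with zero set \(I\) by processing \(i=1,\ldots,n\) in
order. At stage \(i\), let \(V_i\) be the linear span of the functions
\(u_j^\sigma\) with \(j<i\) and \(\tau_j\in\{\sigma,0\}\).
\begin{itemize}
\item If \(i\in I\), set \(\tau_i=0\).
\item If \(i\notin I\) and \(u_i^\sigma\in V_i\) for some \(\sigma\), set
\(\tau_i=\sigma\), preferring \(+\) if both signs qualify. This choice is
called \emph{forced}.
\item In all other cases, choose \(\tau_i\in\{+,-\}\) by a fair coin.
\end{itemize}
This distribution depends only on \(L\) and \(I\).

Let \(p\), \(v\), and \(J\) be as in Step~3, with \(I(p)=I\). Consider the runs
in which every coin returns an admissible sign. By (b) and induction, every
forced sign in such a run is admissible as well, so the run ends in
\(\mathcal N_p\). Also by (b), no index of \(J\) is forced. Both signs are
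admissible for each index of \(J\), and every other index has an admissible
sign. Hence there are at least \(2^{|J|}\geq2^k\) such runs.

Take one of them, and suppose that it uses \(c\) coins and produces \(\tau\).
Each coin increases the dimension of the span by one, and a forced choice
leaves it unchanged. Each \(i\in I\) increases it by two, as follows by
applying (b) first to \((i,+)\) and then to \((i,-)\). The functions
\(u_\lambda\), \(\lambda\in E(\tau)\), thus span a space of dimension \(2k+c\).
They all vanish at \(v\), so
\[
\dim Z_\tau=d-2k-c.
\]
On the other hand, let \(s\) be a vertex of \(C_\tau\). Then \(v\in P_s\), and
the nonempty set \(Z_\tau\) is obtained from \(Z_s\) by imposing \(k\) further
equations. Thickness gives \(\dim Z_\tau\geq2k-k=k\). Hence \(c\leq d-3k\), and
clearly \(c\leq n-k\). The run has probability \(2^{-c}\). Therefore
\[
\Pr[\tau\in\mathcal N_p]\geq2^k\cdot2^{-\min\{d-3k,\;n-k\}}
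=2^{-\min\{d-4k,\;n-2k\}}.
\]
The sets \(\mathcal N_p\) are disjoint. Consequently, at most
\(2^{\min\{d-4k,\,n-2k\}}\) critical points with \(I(p)=I\) belong to thick
vertices. Summing over \(I\) and using Step~2 proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put \(T=\lfloor\frac12\log_3n\rfloor\), and let \(n\) be so large that
\(T\geq2k\). In \eqref{eq:localsum}, the vertices with \(t(v)>T\) contribute
\(O(n^k2^n/\log n)\) by Lemma~\ref{lem:degenerate}. By
Lemmas~\ref{lem:degenerate} and \ref{lem:thin}, the thin vertices with
\(t(v)\leq T\) contribute at most
\[
3^T\cdot2\sum_{j<k}\binom nj2^{n-j}=O\bigl(n^{k-1/2}2^n\bigr).
\]
All remaining vertices are thick, and Lemma~\ref{lem:thick} applies.
\end{proof}

\section{Solution sets with many holes}\label{sec:lower}

Let \(Q=\{\eta\in\R^{2k}:\ell_i(\eta)\geq0,\ 1\leq i\leq m\}\) be the polytope
of Lemma~\ref{lem:cyclic}, where the \(\ell_i\) are affine functions. Number the
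facets so that the first \(2k\) meet in a vertex, and choose coordinates such
that \(\ell_j(\eta)=\eta_j\) for \(j\leq2k\). Consider the AVE in \(m+2k\)
unknowns
\begin{equation}\label{eq:mirror}
|\xi_i|-\ell_i(\eta)=0\quad(1\leq i\leq m),\qquad
|\eta_j|-\eta_j=0\quad(1\leq j\leq2k).
\end{equation}
The first group of equations forces \(\eta\in Q\) and hence implies the second.
The solution set \(Y_{m,k}\) consists of \(2^m\) copies of \(Q\) glued along
their facets. It is the real moment-angle manifold of \(Q\), whose topology is
known \cite{DJ,GL}. A short proof of the estimate needed here is included for
completeness.

\begin{proposition}\label{prop:mirror}
For \(k\geq1\) and \(m\geq2k+1\),
\[
\beta_k(Y_{m,k})\geq2^{m-2k}\binom{m-k-1}{k}\frac{m-3k-1}{m-k-1}.
\]
Moreover, the matrix of \eqref{eq:mirror} has a bounded solution set for every
right-hand side.
\end{proposition}

\begin{proof}
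The map \(\eta\mapsto\ell(\eta)\) is injective, so \(Y_{m,k}\) is homeomorphic
to \(\Sigma_L\) for \(L=\{(\xi,\ell(\eta)):\xi\in\R^m,\ \eta\in\R^{2k}\}\). The
orthant complex of this \(L\) consists of the cells \(\tau\in\{+,-,0\}^m\) for
which the face
\[
Q_\tau=\{\eta\in Q:\ell_i(\eta)=0\text{ whenever }\tau_i=0\}
\]
is nonempty. Filter this complex by the minimum of a generic linear function
\(g\) on \(Q_\tau\).

Let \(w\) be a vertex of \(Q\), and let \(F\) index the \(2k\) facets through
\(w\). Write \(g=g(w)+\sum_{i\in F}\gamma_i\ell_i\), and put
\(D=\{i\in F:\gamma_i<0\}\). Then \(w\) has \(|D|\) descending edges. It
minimizes \(g\) on \(Q_\tau\) exactly when the zero set of \(\tau\) lies
between \(D\) and \(F\). The cells assigned to \(w\) thus form the product
\[
\{0\}^{D}\times\{+,-,0\}^{F\setminus D}\times\{+,-\}^{[m]\setminus F}.
\]
By Lemma~\ref{lem:product}, its homology has dimension \(2^{m-2k}\) and lies in
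degree \(|D|\). Lemma~\ref{lem:morse} gives
\(\beta_k(Y_{m,k})\geq2^{m-2k}(h_k-h_{k-1}-h_{k+1})\). The stated estimate
follows from
\[
h_k=\binom{m-k-1}{k},\qquad h_{k-1}=h_{k+1}=\frac{k}{m-k-1}\,h_k .
\]

In a solution of the homogeneous form of \eqref{eq:mirror}, the vector \(\eta\)
belongs to the recession cone of \(Q\). Hence \(\eta=0\) and \(\xi=0\), and
Lemma~\ref{lem:bounded} applies.
\end{proof}

\begin{theorem}\label{thm:main}
For fixed \(k\geq1\) and \(n\to\infty\),
\[
\max_{A\in\R^{n\times n},\ b\in\R^n}\beta_k\bigl(\Sigma_A(b)\bigr)
=\binom nk2^{n-4k}\Bigl(1+O\Bigl(\frac1{\log n}\Bigr)\Bigr).
\]
The same formula holds if the maximum is restricted to matrices all of whose
solution sets are bounded.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with \(d=n\). For \(n\geq4k+1\),
Proposition~\ref{prop:mirror} with \(m=n-2k\) gives an AVE in \(n\) unknowns
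with
\begin{equation}\label{eq:lower}
\beta_k\geq2^{n-4k}\binom{n-3k-1}{k}\frac{n-5k-1}{n-3k-1}.
\end{equation}
For fixed \(k\), the right-hand side is \(\binom nk2^{n-4k}(1-O(1/n))\).
\end{proof}

\begin{example}
For \(k=1\), the polytope \(Q\) is a polygon with \(n-2\) sides, and the
solution set is a closed surface with \(\beta_1\geq(n-6)2^{n-4}\). For
\(n\geq23\), this surface has more independent loops than \(\R^n\) has
orthants.
\end{example}

\begin{corollary}\label{cor:total}
For all sufficiently large \(n\),
\[
2.1^n\leq\max_{A,b}\sum_k\beta_k\bigl(\Sigma_A(b)\bigr)\leq(1+\sqrt2)^n.
\]
\end{corollary}

\begin{proof}
The upper bound is contained in Proposition~\ref{prop:pell}. For the lower
bound, take \(k=\lfloor n/23\rfloor\) in \eqref{eq:lower}. The last factor
there tends to \(9/10\), and \(2^{n-4k}\geq2^{19k}\). By Stirling's formula,
\[
\binom{n-3k-1}{k}\geq\binom{20k-1}{k}
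=\Bigl(\frac{20^{20}}{19^{19}}\Bigr)^{k+o(k)}.
\]
The result follows because \(20^{20}/19^{19}>52\) and
\(2^{19}\cdot52>2.1^{23}\).
\end{proof}

\section{Extension to generalized equations and complementarity problems}
\label{sec:gave}

For \(A,B\in\R^{n\times n}\), consider the generalized absolute value equation
(GAVE)
\begin{equation}\label{eq:gave}
Ax+B|x|=b.
\end{equation}
No sign or nonsingularity condition is imposed on \(B\). Call
\(n-\rank[A\ B]\) the \emph{defect} of \eqref{eq:gave}. An AVE has defect zero.

\begin{theorem}\label{thm:gave}
The following statements hold.
\begin{enumerate}
\item Let \eqref{eq:gave} have defect \(r\), with \(n+r\geq2\). Either its
solution set has homotopy dimension at most \(\lfloor(n+r)/2\rfloor-1\), or
\(n+r=2k+1\) and the solution set is homeomorphic to \(S^k\).
\item Fix \(k\geq1\) and \(r\geq0\). As \(n\to\infty\), the largest \(k\)th
Betti number of the solution set of a GAVE in \(n\) unknowns with defect at
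most \(r\) equals
\[
\binom nk2^{n-4k+\min\{r,2k\}}\Bigl(1+O\Bigl(\frac1{\log n}\Bigr)\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let \(L=\{(x,y):Ax+By=b\}\). The solution set is homeomorphic to \(\Sigma_L\).
If \(L\) is nonempty, its dimension is \(n\) plus the defect. The first
statement and the upper bound in the second therefore follow from
Theorems~\ref{thm:dichotomy} and \ref{thm:upper}.

For the lower bound, put \(a=\min\{r,2k\}\) and \(m=n-2k+a\). For \(j\leq a\),
system \eqref{eq:mirror} contains the equations \(|\xi_j|=\eta_j\) and
\(|\eta_j|=\eta_j\). Delete these \(2a\) equations, and substitute \(|\xi_j|\)
for \(\eta_j\), \(j\leq a\), in the others. This leaves \(n-a\) equations in
\(n\) unknowns, with a solution set homeomorphic to \(Y_{m,k}\). Each remaining
equation contains an absolute value that occurs in no other equation, so the
coefficient rows are independent. Appending \(a\) zero equations gives a GAVE
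of defect \(a\). Proposition~\ref{prop:mirror} now yields
\(\beta_k\geq\binom nk2^{n-4k+a}(1-O(1/n))\).
\end{proof}

\begin{corollary}\label{cor:lcp}
Theorem~\ref{thm:dichotomy} with \(d=n\), the asymptotic formula of
Theorem~\ref{thm:main}, and Corollary~\ref{cor:total} hold for the solution
sets
\[
\{z\in\R^n:z\geq0,\ Mz+q\geq0,\ z^T(Mz+q)=0\}
\]
of linear complementarity problems, where \(M\in\R^{n\times n}\) and
\(q\in\R^n\) are arbitrary.
\end{corollary}

\begin{proof}
The subspace \(L=\{(x,y):y+x=M(y-x)+q\}\) has dimension \(n\), and
\((x,y)\mapsto y-x\) maps \(\Sigma_L\) homeomorphically onto the displayed set.
This transfers all upper bounds.

The matrix \(A\) of \eqref{eq:mirror} is triangular with diagonal entries \(0\)
and \(-1\). After the substitution \(x\mapsto-x\), its sum with the identity
matrix is nonsingular. By \cite[Proposition~3.1]{SKD}, the solution set is then
homeomorphic to that of a linear complementarity problem of the same order.
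This transfers the lower bounds.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The reduced orthant graph of an AVE is the one-skeleton of a cubical complex
that carries the homotopy type of the solution set. Holes have been shown to
occur only below half of the ambient dimension, and homology in degree
\(k\geq1\) first appears for \(n=2k+1\), where it forces the solution set to be
a sphere. In every fixed positive degree, the maximal number of holes has been
determined asymptotically, including its leading constant. Corresponding
results hold for complementarity problems and, with a correction by the defect,
for generalized equations. The exact maxima for finite \(n\) have not been
determined. The exponential growth rate of the largest total Betti number also
remains open within the interval \([2.1,\,1+\sqrt2]\).

\end{document}
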